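# A Short Convergence Proof for Sequential Additive Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hansen, Jaumard and Meyer study four sequential algorithms for additive clustering, with nonnegative or unrestricted weights and with or without an additive constant. Their main theorem states that the residual sum of squares tends to zero for all four. (With nonnegative weights and no constant, similarities and residuals are required to be nonnegative.) We derive this theorem from one elementary estimate common to the four algorithms, without computing any optimal weight or constant. A few more lines recover the four original geometric rates and repair the proof of one of them. An appendix improves that rate for 11 or more objects.

**Keywords:** additive clustering, greedy algorithm, convergence rate.

**Résumé**

Hansen, Jaumard et Meyer étudient quatre algorithmes séquentiels de classification additive, à poids positifs ou de signe libre, avec ou sans constante additive. Selon leur théorème principal, la somme des carrés des résidus tend vers zéro dans les quatre cas. (À poids positifs et sans constante, similarités et résidus doivent être positifs ou nuls.) Nous déduisons ce théorème d'une seule inégalité élémentaire, sans calculer de poids ni de constante optimaux. Quelques lignes de plus redonnent les quatre taux géométriques d'origine et corrigent la preuve de l'un d'eux. Une annexe améliore ce taux à partir de 11 objets.

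**Mots clés:** classification additive, algorithme glouton, taux de convergence.

## 1 Introduction

Additive clustering goes back to Shepard and Arabie [9] and to the qualitative factor analysis of Mirkin and his coworkers (see [7]). Given a symmetric matrix $S$ of similarities between $n$ objects, one seeks a least-squares approximation of its off-diagonal part of the form

$$\hat S=\sum_{k=1}^m w_k\,p^k(p^k)^t+c\,ee^t .$$

Here $p^k\in\{0,1\}^n$ is the characteristic vector of a cluster, $w_k$ is its weight, $c$ is an additive constant and $e$ is the all-ones vector.

Arabie and Carroll [2] fit this model by mathematical programming. Mirkin [7, 8] extracts the clusters one at a time, each from the residual left by its predecessors. Hansen, Jaumard and Meyer [4] make each extraction exact in four variants of the model, and their Theorem 1 states that the residual always tends to zero. Such methods are close to the matching pursuit of Mallat and Zhang [6]. Locatello *et al.* [5] obtain geometric rates for versions of matching pursuit with nonnegative weights, in terms of a width constant that must be evaluated for each application.

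The only treatment of all four variants known to us is that of [4], which bounds the rate of each in a separate proposition. The two cases without a constant are short. For the other two, the constant and then the weight are eliminated by differentiation, which gives a closed formula for the gain of an arbitrary cluster. With nonnegative weights, the positive and negative entries are then counted and an auxiliary problem is treated by Karush-Kuhn-Tucker conditions. This last step contains an error (see Section 3.2).

In this paper, we show that all these computations can be avoided. We keep one idea from [4], where the resulting rate without a constant is credited to Mirkin [7]: an optimal cluster is at least as good as a cluster of two objects. Such a cluster can erase any positive entry. It cannot always erase a negative one, but this does not matter, because in a centered matrix the negative entries have the same total mass as the positive ones. Summing absolute values instead of squares therefore settles the four cases together.

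Section 2 defines the algorithms. Section 3 proves the common estimate and then recovers the constants of [4]. Section 4 deduces the convergence theorem and, for completeness, the finite termination theorem of [4]. The Appendix, which is not needed for these results, gives a better rate for one variant. No proof relies on a result from the literature.

## 2 The sequential approach

Let $n\ge2$ and $N=n(n-1)/2$. All matrices are symmetric and their diagonals are ignored. Unless otherwise indicated, sums run over the $N$ pairs $i<j$. We put

$$\Phi(A)=\sum a_{ij}^2 .$$

This is half the quantity used in [4], which changes none of the results. A matrix is *centered* if $\sum a_{ij}=0$.

The 1-cluster problem for a matrix $A$ is

$$\min_{p\in\{0,1\}^n,\;w,\;c}\ \Phi(A-w\,pp^t-c\,ee^t), \tag{1}$$

subject to one of the four sets of constraints in Table 1.

| Algorithm | Weight | Constant |
|---|---|---|
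| ADDCLUS-U | $w\in\mathbb R$ | $c=0$ |
| ADDCLUS | $w\ge0$ and $wp_ip_j\le a_{ij}$ for all $i<j$ | $c=0$ |
| ADDCLUS-UC | $w\in\mathbb R$ | $c\in\mathbb R$ |
| ADDCLUS-C | $w\ge0$ | $c\in\mathbb R$ |

Table 1: The four variants considered in [4]

As in [4], the input of ADDCLUS is assumed to be nonnegative, and the constraints keep the residual nonnegative. In each variant the feasible residuals form a nonempty finite union of polyhedra, so the minimum is attained. We denote any optimal residual by $A'$ and call

$$\Delta\Phi(A)=\Phi(A)-\Phi(A')\ge0$$

the *gain*. The sequential algorithm sets $S^0=S$ and $S^{k+1}=(S^k)'$, with ties broken arbitrarily. The method used to solve (1) plays no role below.

## 3 The 1-cluster additive problem

### 3.1 Mathematical properties

**Observation 1** *The inequality $a_{uv}^2\le\Delta\Phi(A)$ holds for every nonnegative entry of $A$. In the variants without a constant, it holds for every entry.*

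Indeed, the cluster $\{u,v\}$ with $w=a_{uv}$ and $c=0$ erases $a_{uv}$ and changes nothing else. This choice is feasible whenever $a_{uv}\ge0$. In ADDCLUS-U it is always feasible, and in ADDCLUS there is no negative entry.

**Observation 2** *In the variants with a constant, it suffices to prove a bound $\Phi(A')\le\rho\,\Phi(A)$, with $\rho\ge0$, for centered $A$.*

Indeed, subtracting the mean from all entries does not increase $\Phi(A)$. It also leaves the set of feasible residuals unchanged, since $c$ absorbs the shift.

**Proposition 1** *In all four variants,*

$$\Phi(A')\le\Big(1-\frac1{4N^2}\Big)\Phi(A).$$

**Proof:**

Write $\Delta=\Delta\Phi(A)$. Without a constant, Observation 1 gives $\sum|a_{ij}|\le N\sqrt\Delta$. With a constant, we may take $A$ centered, and Observation 1 gives

$$\sum|a_{ij}|=2\sum_{a_{ij}>0}a_{ij}\le2N\sqrt\Delta .$$

In both cases $\Phi(A)\le\big(\sum|a_{ij}|\big)^2\le4N^2\Delta$, which is the claim. ■

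This is all that convergence requires. The next subsection serves only to recover the particular constants of [4].

### 3.2 Convergence rate

**Proposition 2** *For $n\ge3$ we have $\Phi(A')\le(1-1/K)\,\Phi(A)$, where*

$$K=\begin{cases}N&\text{for ADDCLUS-U and ADDCLUS,}\\ N-1&\text{for ADDCLUS-UC,}\\ (N-1)^2&\text{for ADDCLUS-C.}\end{cases}$$

**Proof:**

If there is a constant, take $A$ centered. Let $t=a_{uv}$ be an entry of largest absolute value, except for ADDCLUS-C, where $t$ is a largest entry (so $t\ge0$). In the first three variants $\Phi(A)\le Nt^2$. In the fourth, the numbers $t-a_{ij}$ are nonnegative, so

$$\Phi(A)+Nt^2=\sum(t-a_{ij})^2\le\Big(\sum(t-a_{ij})\Big)^2=N^2t^2, \tag{2}$$

that is, $\Phi(A)\le N(N-1)t^2$.

Without a constant, $\Delta\Phi(A)\ge t^2$ by Observation 1. With a constant, take the cluster $\{u,v\}$, let $c=-t/(N-1)$ be the mean of the other $N-1$ entries, and let $w=t-c$. This is feasible because $w$ has the sign of $t$. It erases $a_{uv}$ and centers the other entries, so

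$$\Delta\Phi(A)\ge t^2+(N-1)c^2=\frac{N}{N-1}\,t^2 .$$

In each case $\Phi(A)\le K\,\Delta\Phi(A)$. ■

Since $N-1=(n-2)(n+1)/2$, these are exactly the rates of Propositions 1, 2, 6 and 7 of [4]. Inequality (2) and its one-line proof are classical: see Brunk [3] and Wolkowicz and Styan [11].

Note that (2) replaces an invalid step in the proof of Proposition 7 of [4]. That proof places the maximum of a sum of squares over a simplex at a point with equal coordinates, whereas it lies at a vertex. The resulting bound on the squared negative entries fails for $(a_{12},a_{13},a_{23})=(3,-1,-2)$, where it reads $10\le9$. Proposition 2 shows that the stated rate is nevertheless correct.

## 4 Convergence

**Theorem 1** *Let $S$ be a symmetric matrix of order $n\ge2$, nonnegative in the case of ADDCLUS. Each of the algorithms ADDCLUS-U, ADDCLUS, ADDCLUS-UC and ADDCLUS-C satisfies $\lim_{k\to\infty}\Phi(S^k)=0$. For $n\ge3$, moreover, $\Phi(S^k)\le(1-1/K)^k\,\Phi(S)$, with $K$ as in Proposition 2.*

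**Proof:**

Iterating Proposition 1 gives $\Phi(S^k)\le\big(1-\frac1{4N^2}\big)^k\Phi(S)\to0$. Iterating Proposition 2 gives the second assertion. ■

We also include Theorem 2 of [4]. The argument is a condensed form of the original one.

**Theorem 2** *For nonnegative $S$, algorithm ADDCLUS reaches a zero residual within $N$ iterations, and the gains $\Delta\Phi(S^k)$ are non-increasing in $k$.*

**Proof:**

We have $0\le A'\le A$ entrywise, so zero entries remain zero. If $A\ne0$, the gain is positive by Observation 1. An optimal cluster then contains at least one pair, and $a_{ij}\ge w>0$ for all its pairs. One of these entries equals $w$, since otherwise a slightly larger weight would be feasible and better. Each iteration thus creates a new zero until all $N$ entries vanish.

Next, any $(p,w)$ feasible for $A'$ is feasible for $A$. Its gain $\sum w(2a_{ij}-w)p_ip_j$ is non-decreasing in each entry of the matrix. Hence $\Delta\Phi(A')\le\Delta\Phi(A)$. ■

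## Appendix

## I A better rate for the positive problem with additive constant

Proposition 2 guarantees a relative gain of order $n^{-4}$ for ADDCLUS-C, against $n^{-2}$ for the other variants. Comparing with a random cluster instead of a pair closes this gap. It is known from moment methods that a centered quadratic form in random signs reaches a fixed multiple of its standard deviation (see Alon, Gutin and Krivelevich [1], and Veraar [10] for related bounds). We prove the version we need along the way.

**Proposition 3** *For ADDCLUS-C and $n\ge3$,*

$$\Phi(A')\le\Big(1-\frac1{45N}\Big)\Phi(A).$$

*For every even $n\ge4$, some nonzero centered $A$ satisfies $\Phi(A')\ge\big(1-\frac9{8N}\big)\Phi(A)$.*

**Proof:**

Take $A$ centered and nonzero. For a cluster $p$, let $g(p)=\sum a_{ij}p_ip_j$ and let $\theta$ be the fraction of the $N$ pairs that it contains. For a given $w$ the best constant is $c=-w\theta$, and the gain is then $2wg(p)-w^2N\theta(1-\theta)$. If $\theta\in\{0,1\}$, both $g(p)$ and the gain vanish. Otherwise the best gain over $w\ge0$ is

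$$\frac{\max\{g(p),0\}^2}{N\theta(1-\theta)}. \tag{3}$$

For the first assertion, scale $A$ so that $\Phi(A)=1$ and set its diagonal to zero. Let $Q=\sum a_{ij}z_iz_j$, where the $z_i$ are independent and uniform in $\{-1,1\}$. Then $\mathbb EQ=0$ and $\mathbb EQ^2=1$. Only triangles contribute to the third moment, so $\mathbb EQ^3=\operatorname{tr}A^3$. Passing to eigenvalues gives $|\operatorname{tr}A^3|\le(\operatorname{tr}A^2)^{3/2}=2^{3/2}<3$. Therefore

$$\mathbb E\big[Q(Q+3)^2\big]=\mathbb EQ^3+6>3,\qquad \mathbb E\big[(Q+3)^2\big]=10,$$

and some $z$ has $Q>3/10$. Since $A$ is centered, the two clusters $p^\pm=(e\pm z)/2$ satisfy

$$g(p^+)+g(p^-)=\sum a_{ij}\,\frac{1+z_iz_j}{2}=\frac Q2 .$$

One of them thus has $g>3/40$. By (3) and $\theta(1-\theta)\le1/4$, its gain exceeds $9/(400N)>1/(45N)$.

For the second assertion, fix $z\in\{-1,1\}^n$ with $\sum_i z_i=0$ and put $a_{ij}=-z_iz_j-\frac1{n-1}$. This matrix is centered, and $\Phi(A)=N-N/(n-1)^2\ge8N/9$. A cluster of size $s$, with $2\le s\le n-1$, satisfies

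$$g(p)=\frac{s-(z^tp)^2}{2}-\frac{s(s-1)}{2(n-1)}\le\frac{s(n-s)}{2(n-1)}$$

and

$$N\theta(1-\theta)=\frac{s(s-1)(n-s)(n+s-1)}{2n(n-1)}\ge\frac{s(s-1)(n-s)}{2(n-1)} .$$

By (3), its gain is at most $\frac{s}{2(s-1)}\cdot\frac{n-s}{n-1}\le1$. Clusters of other sizes gain nothing, so $\Delta\Phi(A)\le1\le\frac9{8N}\Phi(A)$. ■

The first bound improves on Proposition 2 for $n\ge11$. The second shows that the order $n^{-2}$ is best possible for the relative gain guaranteed in a single iteration.
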